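\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\SL}{\operatorname{SL}}

\begin{document}
\title{Large Discrete Semigroups over Local Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a simply connected, absolutely almost simple group of rank at least two over a local field. Let $S\subset G$ be a uniformly discrete semigroup which is large: along some unbounded sequence of Cartan shells, its number of points is comparable to the volume. We prove that $S$ is a lattice if and only if it is controllable, in the measurable sense, on the flag manifold $G/P$. It follows that a subsemigroup of a lattice $\Gamma\subset G$ whose upper density in metric balls exceeds $1/4$ is a subgroup. For $\SL_3$ over a non-Archimedean field with residue field of order $q$, the bound improves to $q/(q+\sqrt q+1)^2$, which is optimal when $q$ is a power of $4$. We also show that if finitely many subsemigroups cover all but finitely many elements of $\Gamma$, then those which are subgroups of finite index cover $\Gamma$. Either statement contains, for these lattices, the non-orderability theorem of Deroin and Hurtado.
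\end{abstract}

\tableofcontents

\section{Discrete Semigroups and Control Sets}

A subsemigroup $S$ of a simple group $G$ can be studied through the subsets of the flag manifold that it leaves invariant. For real groups and semigroups with interior points, this was done by San Martin and Tonelli \cite{SM,ST}. There is one invariant control set, its shape is recorded by a subgroup $W(S)$ of the Weyl group, and $S$ is transitive on the flag manifold only if $S=G$. Firer and Miranda \cite{FM} brought the control sets and the group $W(S)$ to non-Archimedean fields, by means of the Euclidean building.

All of these arguments need interior points. Here we treat discrete semigroups, with a growth condition in place of the interior. In higher rank, controllability on the flag manifold turns out to force such a semigroup to be a group.

Throughout, $\K$ is a local field of any characteristic, $\mathbb R$ and $\mathbb C$ included. We write $G$ for the group of $\K$-points of a simply connected, absolutely almost simple, isotropic $\K$-group, and rank means $\K$-rank. The flag manifold is $\B=G/P$, with $P$ minimal parabolic, and it carries its $G$-invariant measure class.

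\begin{definition}
A set $E\subset G$ is \textbf{uniformly discrete} if, for every compact $\Omega\subset G$, the cardinalities $|E\cap x\Omega|$ and $|E\cap\Omega x|$ are bounded independently of $x\in G$.

A semigroup $S\subset G$ is \textbf{large} if there are a symmetric compact neighbourhood $\Omega$ of $1$, a number $\varepsilon>0$ and a sequence $x_n\to\infty$ with
\[
|S\cap\Omega x_n\Omega|\geq\varepsilon\vol(\Omega x_n\Omega).
\]
It is \textbf{regularly large} if, moreover, the distance from the Cartan projection of $x_n$ to the walls of the Weyl chamber tends to infinity.

We call $S$ \textbf{controllable on} $\B$ if every Borel set $C\subset\B$ with $SC\subset C$ is null or conull.
\end{definition}

Subsets of discrete subgroups are uniformly discrete, and lattices are large and controllable. The main result is a converse.

\begin{theorem}\label{main}
Suppose that $G$ has rank at least two. A large, uniformly discrete subsemigroup of $G$ is a lattice if and only if it is controllable on $\B$.
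\end{theorem}

The group generated by $S$ is not assumed to be discrete, and $S$ is not assumed to contain any invertible element. For regularly large $S$ we also construct an invariant control set and a special subgroup $W(S)$ of the Weyl group $W$. In those terms, $S$ is a lattice exactly when $W(S)=W$ (Theorem \ref{weyl}).

Fix a point $o$ of the symmetric space, or a special vertex of the building, and put $B_T=\{x\in G:d(o,xo)\leq T\}$. The \textbf{upper density} of a subset $S$ of a lattice $\Gamma$ is
\[
\overline d(S)=\limsup_{T\to\infty}\frac{|S\cap B_T|}{|\Gamma\cap B_T|}.
\]

\begin{theorem}\label{density}
Suppose that $G$ has rank at least two. Let $\Gamma\subset G$ be a lattice and $S\subset\Gamma$ a subsemigroup which is not a subgroup. Then $\overline d(S)\leq1/4$. Moreover:
\begin{enumerate}
\item if $G=\SL_3(\mathbb R)$, then $\overline d(S)\leq1/9$;
\item if $G=\SL_3(\K)$ and $\K$ is non-Archimedean with residue field of order $q$, then $\overline d(S)\leq q/(q+\sqrt q+1)^2$. When $q$ is a power of $4$, this value is attained in every lattice.
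\end{enumerate}
\end{theorem}

\begin{theorem}\label{cover}
Suppose that $G$ has rank at least two. Let $S_1,\dots,S_r$ be subsemigroups of a lattice $\Gamma\subset G$ whose union has finite complement in $\Gamma$. Then the $S_i$ which are subgroups of finite index cover $\Gamma$.
\end{theorem}

The closest earlier result is the theorem of Deroin and Hurtado \cite{DH}, which settled a conjecture of Ghys and Witte Morris: irreducible lattices in real semisimple groups of higher rank with finite centre are not left-orderable. The $p$-adic case is in \cite{WM}. The positive cone of a left-invariant total order has density $1/2$, and together with its inverse it covers $\Gamma\smallsetminus\{1\}$. So each of Theorems \ref{density} and \ref{cover} contains their theorem for our groups $G$.

The proof in \cite{DH} starts from the action on the line that a total order provides. Our method is different and applies to partial orders. For instance, in any left-invariant partial order on $\SL_3(\mathbb Z)$, the elements comparable with $1$ have upper density at most $2/9$.

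Theorem \ref{cover} extends B.~H.~Neumann's covering lemma \cite{Ne}, for these lattices, from subgroups to semigroups. Coverings of a group by two semigroups were related to orderability by Donoven \cite{Do}. A large discrete \emph{subgroup} is a lattice by the Howe--Moore theorem \cite{HM}, and for real groups of higher rank there is even a gap in the growth exponents \cite{Le}. Skenderi \cite{Sk} showed that there is no such gap for semigroups.

All three theorems fail in rank one, as the positive cone of a free lattice shows. We do not treat irreducible lattices in products. Our control sets are measurable sets, and we make no claim about their interior.

The proof of Theorem \ref{main} regards $S$ as a transitive relation and examines it at the vertices of a large random flat triangle. When the sides point to vertices of the spherical building, the relations along the three sides become pairwise independent. If each side can then be traversed in the cyclic direction with positive probability, transitivity forces $S$ to have many invertible elements. Controllability serves to find such a triangle.

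Section \ref{s2} collects the facts on $G$ that are needed. Section \ref{s3} attaches a measure to each side, Section \ref{s4} treats triangles, and Section \ref{s5} proves the theorems.

\section{Parabolic Subgroups}\label{s2}

The general references for this section are \cite{Bo}, \cite[\S6]{BT} and \cite[Chapter I]{Ma}.

Let $A$ be a maximal split torus, $M$ its centralizer, $\mathcal N$ its normalizer and $W=\mathcal N/M$. Write $P=MN$ and $P^-=MN^-$. Let $\Pi$ be the set of simple roots, $w_0$ the longest element of $W$, and $U_\alpha\supset U_{2\alpha}$ the root groups. For $I\subset\Pi$ we have the special subgroup $W_I$ and the parabolic subgroups $P_I=L_IN_I$ and $P_I^-=L_IN_I^-$. For a Levi subgroup $L\supset A$, let $L^+$ be the subgroup generated by its root groups. We use three standard facts.

\begin{description}
\item[(F1)] $G$ is generated by its root groups, and by $N_I$ and $N_I^-$ for any $I\neq\Pi$. The group $L^+$ is the group of $\K$-points of a semisimple group. It is closed and normal in $L$, and $L=L^+M$.
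\item[(F2)] The subgroups containing $P$ are the $P_I$. In particular, two distinct maximal parabolic subgroups generate $G$.
\item[(F3)] If $Q,Q^-$ are opposite parabolic subgroups, $G\to G/Q\times G/Q^-$ is a submersion onto a conull open set. So if two non-null subsets of $G$ are right invariant under $Q$ and $Q^-$ respectively, their intersection is non-null.
\end{description}

Measurable subsets of $G$, of its powers and of $\B$ will be taken modulo null sets. For such a set $Y\subset G$ and a subgroup $H$, the symbol $YH$ means the supremum of the translates $Yh$ in the measure algebra. It is the union of countably many of them.

\subsection{Levi subgroups}

The next two lemmas are of a well-known kind. We include their proofs.

\begin{lemma}\label{bounded}
Let $L=L_I$, $N_L=N\cap L$ and $N_L^-=N^-\cap L$. Then $L^+=(N_LN_L^-)^r$ for some $r$.
\end{lemma}

\begin{proof}
The sets $Z_r=(N_LN_L^-)^r$ are $\sigma$-compact and exhaust $L^+$. By Baire's theorem one of them has interior points, so every compact subset of $L^+$ lies in some $Z_r$. Let $n_\alpha\in L^+$ represent the reflection $s_\alpha$, for $\alpha\in I$. Since $A$ normalizes $Z_r$, all the commutators $an_\alpha a^{-1}n_\alpha^{-1}$ with $a\in A$ lie in one $Z_r$. For each $\alpha$ they form a group, and the product of these groups is cocompact in a maximal split torus of $L^+$. The Cartan decomposition of $L^+$ completes the proof.
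\end{proof}

\begin{lemma}\label{torus}
If $I\cup J=\Pi$, then $M=(M\cap L_I^+)(M\cap L_J^+)$.
\end{lemma}

\begin{proof}
Call the product $M'$. It is a normal subgroup of $M$ and contains $M\cap G_\alpha$ for each $\alpha\in\Pi$, where $G_\alpha=\langle U_\alpha,U_{-\alpha}\rangle$. Choose $n_\alpha\in G_\alpha$ representing $s_\alpha$. Both $n_\alpha^2$ and the commutators of $n_\alpha$ with $M$ lie in $M\cap G_\alpha$. In particular $M'$ is normal in $\mathcal N$.

Let $s_\alpha s_\beta$ have order $r\geq2$, and let $x=\cdots n_\alpha n_\beta$ have $r-1$ factors. Then $x$ sends $\alpha$ to a simple root $\alpha'$, so $xn_\alpha x^{-1}\in n_{\alpha'}(M\cap G_{\alpha'})$. This is the braid relation modulo $M'$. Hence the group $\mathcal N'$ generated by $M'$ and the $n_\alpha$ satisfies $\mathcal N'\cap M=M'$.

For $x\in\mathcal N'$ we claim that $n_\alpha U_\alpha x\subset N\mathcal N'N$. This is clear if $x^{-1}U_\alpha x\subset N$. Otherwise $x'=n_\alpha x$ has that property, and
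\[
n_\alpha U_\alpha x=U_{-\alpha}x'\subset(\{1\}\cup U_\alpha M'n_\alpha U_\alpha)x'\subset N\mathcal N'N .
\]
Now $N=N_{\{\alpha\}}U_\alpha$, and $n_\alpha$ normalizes $N_{\{\alpha\}}$. So $N\mathcal N'N$ is stable under left multiplication by $N$ and $\mathcal N'$, and equals $G$ by (F1). The Bruhat decomposition gives $M=M'$.
\end{proof}

\subsection{Sequences in an apartment}

Fix $\varpi\in\K$ with $|\varpi|>1$. Evaluation at $\varpi$ identifies the cocharacter lattice $\Lambda$ of $A$ with a cocompact central subgroup of $M$. Operations inside $\Lambda$ are written additively. By the Cartan decomposition, $G=\Omega\Lambda^+\Omega$ with $\Omega$ compact and $\Lambda^+$ the set of dominant elements.

Fix a non-principal ultrafilter on $\mathbb N$. Limits in $n$ are taken along it, and sets of indices not belonging to it are discarded without comment.

A sequence $a=(a_n)$ in $\Lambda$ thus lies in one chamber $w\Lambda^+$, and each root is either constant on it or tends to $\pm\infty$. Let $I$ be the set of simple roots which are constant on $w^{-1}a$. We denote by $P_a=L_aN_a$ the conjugate of $P_I=L_IN_I$ by $w$. The roots of $N_a$ are those tending to $+\infty$ on $a$. The subgroup $P_{-a}=L_aN_{-a}$ is opposite to $P_a$, and $P_a\neq G$ exactly when $a$ is unbounded. We call $a$ \textbf{regular} if $L_a=M$.

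The maps $x\mapsto a_n^{-1}xa_n$ of $P_a$ are equicontinuous at $1$. On $N_a$ they converge to $1$, and on $L_a$ they equal a fixed automorphism $\theta_a$.

\begin{definition}
Two unbounded sequences $a,b$ are \textbf{independent} if $P_a$ and $P_b$ generate $G$.
\end{definition}

If $-a$ and $b$ are independent, then $a+b$ is unbounded, since otherwise $P_{-a}=P_b$.

For $I\neq\Pi$, let $\Lambda_I$ be the set of elements of $\Lambda$ on which all roots of $N_I$ are nonnegative. It contains $\Lambda^+$ and is stable under addition and under $W_I$. By (F1),
\begin{equation}\label{side}
-a\text{ and }b\text{ are independent whenever }a,b\text{ are unbounded sequences in }\Lambda_I .
\end{equation}

\subsection{Products of weak limits}

Let $\pi$ be the right regular representation of $G$ on $L^2(G)$. A \textbf{bump} on a closed subgroup is a symmetric probability measure having a bounded, compactly supported density with respect to the Haar measure of that subgroup. The next lemma is a variant of one of Ricci and Stein \cite{RS}.

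\begin{lemma}\label{smooth}
Let $H_1,H_2$ be two parabolic subgroups generating $G$, or the unipotent radicals of two opposite proper parabolic subgroups. If $\mu_i$ is a bump on $H_i$, then some convolution power of $\mu_1*\mu_2*\mu_2*\mu_1$ has a density in $L^2(G)$.
\end{lemma}

\begin{proof}
The $G$-conjugates of $\operatorname{Lie}H_1$ span $\operatorname{Lie}G$. For a parabolic subgroup two conjugates suffice. For a unipotent radical, pass to the algebraic closure and use that $G$ is Zariski dense. The span contains the root spaces of the highest root and of the highest short root, hence all root spaces. It therefore contains the coroots, which span the Lie algebra of a maximal torus because $G$ is simply connected.

Consider the product map $\Phi:V=(H_1\times H_2\times H_2\times H_1)^r\to G$. As $H_1,H_2$ generate $G$, for large $r$ there is a point of $V$ at which any prescribed finite list of elements $g\in G$ occurs among the partial products preceding a factor $H_1$. The image of $d\Phi$ there, translated to $1$, contains the spaces $\operatorname{Ad}(g)\operatorname{Lie}H_1$. So $d\Phi$ is onto at some point.

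Adding regular functions, we obtain a morphism $\Psi:V\to G\times\K^e$ which is \'etale at that point. Its Jacobian $J$, relative to invariant volume forms, is a nonzero regular function on a smooth irreducible variety. Thus $J\neq0$ almost everywhere. By Weierstrass preparation, $|J|^{-\varepsilon}$ is integrable on a given compact set for small $\varepsilon>0$, where $|\cdot|$ is the module of $\K$.

The fibres of $\Psi$ on $\{J\neq0\}$ have bounded cardinality. So the image under $\Psi$ of the product of the bumps has a compactly supported density $\rho$ with
\[
\int\rho^{1+\varepsilon}\leq C\int|J|^{-\varepsilon}<\infty,
\]
the last integral being over the support of that product. Integrating over $\K^e$, we find that the $r$th convolution power has a density in $L^{1+\varepsilon}(G)$. By Young's inequality a further power has a density in $L^2(G)$.
\end{proof}

Call a sequence of functions $u_n$ on $G$ \textbf{$H$-equicontinuous} if $\sup_n\|u_n(\cdot\,x)-u_n\|_\infty\to0$ as $x\to1$ in $H$. The following is a form of compensated compactness \cite{Mu}. For $\SL_3$, the smoothing behind it is that of the averaging operator between points and lines, which Lafforgue exploited in \cite{La}.

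\begin{proposition}\label{compensated}
Let $H_1,H_2$ be parabolic subgroups generating $G$. Let $u_n,v_n$ be bounded sequences in $L^\infty(G)$, with weak$^*$ limits $u,v$. If $u_n$ is $H_1$-equicontinuous and $v_n$ is $H_2$-equicontinuous, then $u_nv_n\to uv$ weak$^*$.
\end{proposition}

\begin{proof}
We may take all functions real. Let $\psi,\chi\in C_c(G)$, with $\chi=1$ on the support of $\psi$. Put $f_n=\psi(u_n-u)$ and $f_n'=\chi v_n$. We must show that $\langle f_n,f_n'\rangle\to0$.

Given $\varepsilon>0$, choose bumps $\mu_i$ on $H_i$ supported so near $1$ that $\langle f_n,f_n'\rangle$ and $\langle\pi(\mu_1)f_n,\pi(\mu_2)f_n'\rangle$ differ by at most $\varepsilon$ for all $n$. It is enough to prove that $\|Qf_n\|\to0$, where $Q=\pi(\mu_2)\pi(\mu_1)$. The spectral theorem and H\"older's inequality give
\[
\|Qf_n\|^2\leq\langle(Q^*Q)^rf_n,f_n\rangle^{1/r}\,\|f_n\|^{2-2/r}.
\]
By Lemma \ref{smooth}, for suitable $r$ the operator $(Q^*Q)^r$ is convolution with an $L^2$ function. Its compression to the support of $\psi$ is Hilbert--Schmidt. As $f_n\to0$ weakly, the right side tends to $0$.
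\end{proof}

\section{Limit Measures}\label{s3}

From now on $S\subset G$ is a uniformly discrete semigroup.

\subsection{The measure of a side}

For a uniformly discrete set $E$ and $x\in G$, define a measure on $G\times G$ by
\[
\m^E_x(\psi)=\sum_{\gamma\in E}\int_G\psi(g,\gamma^{-1}gx)\,dg .
\]
It is carried by the pairs $(g,h)$ with $gxh^{-1}\in E$. For compact $\Omega$ and Borel $Y$, uniform discreteness gives
\begin{equation}\label{marginal}
\m^E_x(Y\times\Omega)\leq C_\Omega\vol(Y),\qquad \m^E_x(\Omega\times Y)\leq C_\Omega\vol(Y),
\end{equation}
with $C_\Omega$ independent of $x$. So for an unbounded sequence $a$ in $\Lambda$, the vague limit $\m^E_a=\lim\m^E_{a_n}$ exists and satisfies (\ref{marginal}). By (\ref{marginal}), the convergence also holds on products of relatively compact Borel sets.

Let $F^E_a$ be the density of the absolutely continuous part of $\m_a^E$. We omit the superscript when $E=S$, and put
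\[
R_a=\{(g,h):F_a(g,h)>0\}.
\]

If $H$ is a discrete subgroup, then $x\mapsto\m^H_x(\psi_1\otimes\psi_2)$ is a matrix coefficient of $L^2(H\backslash G)$. The Howe--Moore theorem \cite{HM} says that the coefficients of a unitary representation of $G$ without invariant vectors vanish at infinity. Therefore
\begin{equation}\label{hm}
\m_x^H\longrightarrow\frac{dg\,dh}{\vol(H\backslash G)}\qquad(x\to\infty),
\end{equation}
the limit being $0$ if $H$ is not a lattice.

\begin{lemma}\label{large}
$S$ is large if and only if $\m_a\neq0$ for some unbounded dominant sequence $a$. It is regularly large if and only if $a$ can be taken regular.
\end{lemma}

\begin{proof}
For a symmetric compact neighbourhood $\Omega$ of $1$, put $f_\Omega(y)=\vol\{g\in\Omega:y^{-1}gx\in\Omega\}$. This function is supported in $\Omega x\Omega$ and has integral $\vol(\Omega)^2$. Its sum over $S$ is $\m_x(\Omega\times\Omega)$. If $y,y'\in\Omega x\Omega$, then $y\in\Omega^2y'\Omega^2$, so $f_\Omega(y')\leq f_{\Omega^3}(y)$. Averaging in one variable and summing over $S$ in the other, we obtain
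\[
\frac{\m_x(\Omega\times\Omega)}{\vol(\Omega^3)^2}\leq\frac{|S\cap\Omega x\Omega|}{\vol(\Omega x\Omega)}\leq\frac{\m_x(\Omega^3\times\Omega^3)}{\vol(\Omega)^2}.
\]
Finally, $\m_{cxc'}$ is the right translate of $\m_x$ by $(c^{-1},c')$. So the Cartan decomposition lets us replace $x$ by an element of $\Lambda^+$.
\end{proof}

\begin{lemma}\label{invariance}
Let $a$ be an unbounded sequence.
\begin{enumerate}
\item $\m_a$ and $R_a$ are invariant under right translation by $N_a\times N_{-a}$, and by $(l,\theta_a(l))$ for $l\in L_a$.
\item $(s,1)R_a\subset R_a$ and $(1,s^{-1})R_a\subset R_a$ for $s\in S$.
\item $R_{wa}=R_a(w^{-1},w^{-1})$ for $w\in\mathcal N$.
\item $F^{E^{-1}}_{-a}(h,g)=F^E_a(g,h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\m_{a_n}$ is invariant under right translation by $(x,a_n^{-1}xa_n)$ for every $x\in G$. Passing to the limit gives (1). The left translates of $\m^S_x$ by $(s,1)$ and $(1,s^{-1})$ are $\m_x^{sS}$ and $\m_x^{Ss}$. Both are at most $\m^S_x$, which gives (2). Items (3) and (4) are changes of variable.
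\end{proof}

\subsection{Two sides with a common vertex}

\begin{proposition}\label{corner}
Let $-a$ and $b$ be independent, and let $E,E'$ be uniformly discrete. Using (\ref{marginal}), disintegrate $\m_a^E=\int\xi_h\otimes\delta_h\,dh$ and $\m_b^{E'}=\int\delta_h\otimes\eta_h\,dh$. Then the measures on $G^3$ given by
\begin{equation}\label{two}
\psi\longmapsto\sum_{\gamma\in E,\ \gamma'\in E'}\int_G\psi(\gamma ha_n^{-1},\,h,\,\gamma'^{-1}hb_n)\,dh
\end{equation}
converge to $\int\xi_h\otimes\delta_h\otimes\eta_h\,dh$. The absolutely continuous part of this limit has density $F_a^E(g_1,g_2)F_b^{E'}(g_2,g_3)$.
\end{proposition}

\begin{proof}
For $\psi=\psi_1\otimes\psi_2\otimes\psi_3$ with $\psi_i\in C_c(G)$, the expression (\ref{two}) equals $\int\psi_2u_nv_n$, where
\[
u_n(h)=\sum_{\gamma\in E}\psi_1(\gamma ha_n^{-1}),\qquad v_n(h)=\sum_{\gamma'\in E'}\psi_3(\gamma'^{-1}hb_n).
\]
Each sum has a bounded number of nonzero terms. The weak$^*$ limits are $\xi_h(\psi_1)$ and $\eta_h(\psi_3)$. Replacing $h$ by $hx$ multiplies the argument of $\psi_3$ on the right by $b_n^{-1}xb_n$, so $v_n$ is $P_b$-equicontinuous. Likewise $u_n$ is $P_{-a}$-equicontinuous. Proposition \ref{compensated} gives the limit.

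Now split $\m_a^E$ and $\m_b^{E'}$ into absolutely continuous and singular parts. Every term of the limit that involves a singular part is carried by a null subset of $G^3$.
\end{proof}

Define a positivity preserving operator $T_a$ by $\int\psi\,T_a\varphi=\m_a(\psi\otimes\varphi)$. By (\ref{marginal}), $1_\Omega T_a1_\Omega$ is bounded on $L^2(G)$ for compact $\Omega$.

\begin{lemma}\label{compose}
Let $-a$ and $b$ be independent, and let $0\leq\chi\in C_c(G)$. There is $c>0$ such that $T_{a+b}\geq c\,T_a\chi T_b$ on nonnegative functions. In particular,
\[
F_{a+b}(g,g')\geq c\int\chi(h)F_a(g,h)F_b(h,g')\,dh .
\]
\end{lemma}

\begin{proof}
Take $E=E'=S$ and $\psi=\psi_1\otimes\chi\otimes\psi_3\geq0$ in (\ref{two}). With $g=\gamma ha_n^{-1}$ and $s=\gamma\gamma'\in S$, it becomes
\[
\sum_{s\in S}\int\psi_1(g)\,\psi_3(s^{-1}ga_nb_n)\sum_{\gamma\gamma'=s}\chi(\gamma^{-1}ga_n)\,dg .
\]
The inner sum is bounded, by uniform discreteness. Now pass to the limit.
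\end{proof}

\subsection{Rectangles}

A \textbf{rectangle} for an unbounded sequence $a$ is a product $Y\times Y'\subset R_a$ of two non-null sets. We call $a$ \textbf{admissible} if it has a rectangle. By Lemma \ref{invariance}, this property is invariant under $W$.

\begin{proposition}\label{rectangle}
If $a$ is unbounded and $\m_a\neq0$, then $ka$ is admissible for some integer $k\geq1$.
\end{proposition}

\begin{proof}
There are two steps. We first produce an absolutely continuous part, and then a rectangle. Note that $-ja$ and $j'a$ are independent for all $j,j'\geq1$.

(1) Put $T=T_a$, and fix bumps $\mu$ on $N_a$ and $\mu^-$ on $N_{-a}$. By Lemma \ref{invariance}, $T=\pi(\mu)T=T\pi(\mu^-)$. So for $0\leq\chi\leq1$ in $C_c(G)$,
\[
(\chi T\chi)^2=\chi T\,Q\,T\chi,\qquad\text{where }Q=\pi(\mu^-)\chi^2\pi(\mu).
\]
We have $Q=1_\Omega Q1_\Omega$ for some compact $\Omega$. The operator $(Q^*Q)^r$ preserves positivity and is dominated by $1_\Omega\,\pi(\mu*\mu^-*\mu^-*\mu)^r\,1_\Omega$. By Lemma \ref{smooth} it is Hilbert--Schmidt, for an $r$ that does not depend on $\chi$. Hence $Q$ and $(\chi T\chi)^2$ belong to the Schatten class of exponent $4r$, and $(\chi T\chi)^{4r}$ has a square integrable kernel.

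We check that this kernel is nonzero for some $\chi$. Let $T$ and its transpose $T^*$ act on functions with values in $[0,\infty]$. By Lemma \ref{invariance}, each $T^j1$ is right $P_a$-invariant and $T^*1$ is right $P_{-a}$-invariant. By (F3) and induction,
\[
\int T^{j+1}1=\int(T^j1)(T^*1)>0 .
\]
Monotone convergence now shows that $(\chi T\chi)^{4r}\neq0$ when $\chi=1$ on a large compact set. By Lemma \ref{compose}, $\chi T_{4ra}\chi$ dominates a positive multiple of this operator. So $R_b$ is non-null for $b=4ra$.

(2) This is the argument that yields small sets for Markov chains \cite{JJ}. The points with non-null section in $R_b$ form a $P_b$-invariant set in the first coordinate, and a $P_{-b}$-invariant set in the second. By (F3), the triples with $(g_1,g_2)\in R_b$ and $(g_2,g_3)\in R_b$ form a non-null set.

Take a refining sequence of countable partitions of $G$ into sets of finite measure, generating the Borel sets. By martingale convergence at one such triple, there are non-null cells $C_1,C_2,C_3$ such that $R_b$ fills more than $9/10$ of $C_1\times C_2$ and of $C_2\times C_3$. Let $Y\subset C_1$ and $Y'\subset C_3$ consist of the points whose section fills more than half of $C_2$. Both sets are non-null, and Lemma \ref{compose} gives $Y\times Y'\subset R_{2b}$.
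\end{proof}

\section{Flat Triangles}\label{s4}

Three sequences $z_1,z_2,z_3$ in $\Lambda$ form an \textbf{independent triangle} if $z_j-z_i$ and $z_k-z_i$ are unbounded and independent whenever $\{i,j,k\}=\{1,2,3\}$. For such a triangle we define functions on $G^3$ by
\[
F_{ij}(g_1,g_2,g_3)=F_{z_j-z_i}(g_i,g_j).
\]

\begin{theorem}\label{triangle}
If $F_{12}F_{23}F_{31}>0$ on a non-null subset of $G^3$ for some independent triangle, then $S$ is a lattice.
\end{theorem}

\begin{proof}
A configuration is a triple $(\gamma_1,\gamma_2,\gamma_3)\in G^3$, up to simultaneous left translation. We write $i\prec j$ if $\gamma_i^{-1}\gamma_j\in S$. This relation is transitive. To a configuration and an index $n$, attach the image of Haar measure under
\[
g\longmapsto(\gamma_1^{-1}gz_{1,n},\ \gamma_2^{-1}gz_{2,n},\ \gamma_3^{-1}gz_{3,n}).
\]
Let $\{i,j,k\}=\{1,2,3\}$. The sum of these measures over the configurations with $\gamma_i^{-1}\gamma_j\in E$ and $\gamma_j^{-1}\gamma_k\in E'$ is the measure (\ref{two}) in the variables $(g_i,g_j,g_k)$, for $a=z_j-z_i$ and $b=z_k-z_j$.

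So for any subset $\mathcal X$ of such a set of configurations, the sum over $\mathcal X$ converges to a Radon measure. Let $f(\mathcal X)$ be the density of its absolutely continuous part. It is finite almost everywhere, nonnegative, and finitely additive in $\mathcal X$. Proposition \ref{corner} and Lemma \ref{invariance}(4) give
\[
f(i\prec j,\ j\prec k)=F_{ij}F_{jk},\qquad f(i\prec j,\ i\prec k)=F_{ij}F_{ik}.
\]
By transitivity the first set of configurations is contained in the second. Hence
\begin{equation}\label{defect}
0\leq f(i\prec j,\ i\prec k,\ j\not\prec k)=F_{ij}(F_{ik}-F_{jk}).
\end{equation}

Let $Z$ be the set where $F_{12}F_{23}F_{31}>0$. On $Z$, (\ref{defect}) gives $F_{13}\geq F_{23}$, $F_{21}\geq F_{31}$ and $F_{32}\geq F_{12}$, so all six functions are positive. We can then apply (\ref{defect}) to both $(i,j,k)$ and $(j,i,k)$, and obtain $F_{ik}=F_{jk}$. Thus (\ref{defect}) vanishes on $Z$ for every ordering of the indices.

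Put $H=S\cap S^{-1}$. Using the orderings $(1,2,3)$ and $(1,3,2)$, and then Proposition \ref{corner} with $E=S$ and $E'=H$, we get on $Z$
\[
0<F_{12}F_{13}=f(1\prec2,\ 2\prec3,\ 3\prec2)=F_{12}\cdot F^H_{z_3-z_2}(g_2,g_3).
\]
So $H$ is nonempty, and is therefore a discrete subgroup. By (\ref{hm}) it is a lattice.

Finally, let $0\leq\psi\in C_c(G)$ have integral $1$. The function $\sum_{\gamma\in S}\psi(\gamma^{-1}g)$ is bounded and left $H$-invariant. Its integral over $H\backslash G$ is the number of cosets $Hs$ in $S$, so this number is finite. Every $s\in S$ then has a positive power in $H$, whence $s^{-1}\in S$. Thus $S=H$.
\end{proof}

\section{Lattices and Control Theory}\label{s5}

\subsection{Controllable semigroups}

In this subsection $G$ has rank at least two, and $S$ is large and controllable on $\B$. Passing to complements shows that $S^{-1}$ is also controllable.

A rectangle $Y\times Y'$ for $a$ is \textbf{saturated} if
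\[
SY\subset Y=YN_a\qquad\text{and}\qquad S^{-1}Y'\subset Y'=Y'N_{-a}.
\]
By Lemma \ref{invariance}, any rectangle can be saturated, by replacing $Y$ with $(Y\cup SY)N_a$ and similarly for $Y'$. For $l\in L_a$, the \textbf{shift} $Yl\times Y'\theta_a(l)$ of a saturated rectangle is again a saturated rectangle. The sets $YL_a$ and $Y'L_a$ are right invariant under parabolic subgroups, so controllability gives
\begin{equation}\label{full}
YL_a=Y'L_a=G\qquad\text{for every saturated rectangle.}
\end{equation}

\begin{lemma}\label{sum}
Let $-a$ and $b$ be independent. Let $Y_1\times Y_1'$ be a rectangle for $a$, and $Y_2\times Y_2'$ a saturated rectangle for $b$. Then $Y_1\times Y_2'l$ is a rectangle for $a+b$, for some $l\in L_b$.
\end{lemma}

\begin{proof}
By (\ref{full}), some shift of the second rectangle has a first side that meets $Y_1'$ in a non-null set. Apply Lemma \ref{compose}.
\end{proof}

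For $\alpha\in\Pi$, let $v_\alpha$ be the primitive element of $\Lambda^+$ on which the other simple roots vanish. The $W$-conjugates of the positive multiples of the $v_\alpha$ will be called \textbf{vertex vectors}. They are the elements of $\Lambda$ that point to vertices of the spherical building. For a dominant sequence $a$, put
\[
\sigma_\alpha(a)=\sum_{w\in W_{\Pi\smallsetminus\{\alpha\}}}wa .
\]
All partial sums lie in $\Lambda_{\Pi\smallsetminus\{\alpha\}}$, and the terms of the sequence $\sigma_\alpha(a)$ are nonnegative multiples of $v_\alpha$. Add the summands one at a time, starting with $w=1$. Then (\ref{side}) and Lemma \ref{sum} show the following.
\begin{quote}
$(*)$ If $a$ is dominant and has a rectangle with first side $Y$, then $\sigma_\alpha(a)$ has a rectangle with first side $Y$.
\end{quote}

\begin{lemma}\label{ray}
There are a sequence of positive integers $t=(t_n)$ tending to infinity, and an element $v\in\Lambda^+$ on no wall, such that $tv=(t_nv)$ is admissible.
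\end{lemma}

\begin{proof}
By Lemma \ref{large} and Proposition \ref{rectangle}, there is an admissible dominant sequence $a$. Fix $\alpha$ and write $\sigma_\alpha(a)=tv_\alpha$. This sequence is admissible by $(*)$, so $t_n\to\infty$. For each $\beta\in\Pi$ the sequence $\sigma_\beta(tv_\alpha)=c_\beta tv_\beta$ is admissible, so the integer $c_\beta$ is positive. By (\ref{side}) and Lemma \ref{sum}, we may take $v=\sum_\beta c_\beta v_\beta$.
\end{proof}

We keep $t$ and $v$ fixed. For sequences of the form $tu$, the automorphism $\theta_{tu}$ is the identity. Lemma \ref{sum} joins two sides only up to an unknown shift. The next proposition gives the freedom needed to absorb that shift when a triangle is closed.

\begin{proposition}\label{thick}
Let $u$ be a vertex vector and $L=L_{tu}$. For all sufficiently divisible $k$, the sequence $ktu$ has a saturated rectangle whose two sides are right $L^+$-invariant.
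\end{proposition}

\begin{proof}
Invariance under $L^+$ survives saturation and shifts. By Lemma \ref{sum} it therefore passes from a sequence to its multiples, so one value of $k$ is enough. We may assume that $u=v_\alpha$.

A saturated rectangle for $tv$ has an $N$-invariant first side. By $(*)$, the sequence $a=\sigma_\alpha(tv)$, which is a multiple of $tu$, has a rectangle $Y\times Y'$ with $YN=Y$. Since $N_a\subset N$, we can take it saturated. Put
\[
J=\{l\in L:\vol(Y'\cap Yl)>0\}.
\]
This set is open, it is nonempty by (\ref{full}), and $N_LJ=J$.

Suppose that $Y\times Y'x$ is a rectangle for $ka$, with $x\in L$, and let $l\in J$. Then $Y'x$ meets $Ylx$ in a non-null set, and $Ylx\times Y'lx$ is a rectangle for $a$. By Lemma \ref{compose}, $Y\times Y'lx$ is a rectangle for $(k+1)a$. By induction,
\[
Y\times Y'x\subset R_{(k+1)a}\qquad\text{for all }x\in J^k .
\]

Being open, $J$ contains a point $j$ of the big Bruhat cell of $L$. Thus $N_LjN_L=N_LyN_L$, where $y\in\mathcal N\cap L$ exchanges $N_L$ and $N_L^-$. With $r$ as in Lemma \ref{bounded},
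\[
J^{2r+1}\supset(N_LjN_L)^{2r}j\supset(N_LN_L^-)^r\,y^{2r}j=L^+x_0,\qquad x_0=y^{2r}j .
\]
Shifting by elements of the normal subgroup $L^+$ of $L$, we conclude that $YL^+\times Y'L^+x_0$ is a rectangle for $(2r+2)a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A lattice is ergodic on $\B$ by the Howe--Moore theorem. Conversely, let $S$ be large and controllable.

Choose an end node $\alpha$ of the relative Dynkin diagram, and let $\beta$ be its neighbour. All simple roots other than $\beta$ vanish on $v_\alpha+s_\alpha v_\alpha$, and $\beta$ is positive on it. So it is a positive multiple of $v_\beta$. For a sufficiently divisible $k$, put
\[
a=ktv_\alpha,\qquad b=kt\,s_\alpha v_\alpha,\qquad c=-a-b .
\]
These three sequences run along pairwise non-proportional vertex vectors. At each vertex of the triangle $z_1=0$, $z_2=a$, $z_3=a+b$, the two sides therefore define distinct maximal parabolic subgroups. By (F2) the triangle is independent.

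Take rectangles $Y_a\times Y_a'$, $Y_b\times Y_b'$ and $Y_c\times Y_c'$ as in Proposition \ref{thick}. By (\ref{full}), we can shift the first and the third so that $Y_a'\cap Y_b$ and $Y_b'\cap Y_c$ are non-null.

It remains to treat $Y_c'\cap Y_a$. By (\ref{full}) and (F1), $Y_aM=G$. So $Y_am\cap Y_c'$ is non-null for some $m\in M$. We have $L_a=L_{\Pi\smallsetminus\{\alpha\}}$ and $L_c=L_{\Pi\smallsetminus\{\beta\}}$. By Lemma \ref{torus}, $m=m_1m_2$ with $m_1\in L_a^+$ and $m_2\in L_c^+$. Then
\[
Y_am\cap Y_c'=(Y_a\cap Y_c')m_2 ,
\]
so $Y_a\cap Y_c'$ is non-null. Therefore $F_{12}F_{23}F_{31}>0$ on the non-null set
\[
(Y_a\cap Y_c')\times(Y_b\cap Y_a')\times(Y_c\cap Y_b'),
\]
and $S$ is a lattice by Theorem \ref{triangle}.
\end{proof}

\subsection{The invariant control set and $W(S)$}

We now drop the assumption of controllability. An \textbf{invariant control set} is a non-null set $D\subset\B$ with $SD\subset D$ which is contained in every other non-null $S$-invariant set. There is at most one. If $D$ and $D^*$ are invariant control sets for $S$ and $S^{-1}$, we record their relative positions in
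\[
W(S)=\bigl\{w\in W:\{g\in G:gwP\in D,\ gw_0P\in D^*\}\text{ is non-null}\bigr\}.
\]

\begin{theorem}\label{weyl}
Let $S$ be uniformly discrete and regularly large.
\begin{enumerate}
\item $S$ and $S^{-1}$ have invariant control sets $D$ and $D^*$. For every regular dominant sequence $a$,
\[
R_a\subset\{(g,h):gP\in D,\ hw_0P\in D^*\}.
\]
\item $W(S)=W_\Theta$, where $\Theta$ is the largest subset of $\Pi$ such that $D$ is a union of fibres of $\B\to G/P_\Theta$.
\item If $G$ has rank at least two, the following are equivalent: $S$ is a lattice; $W(S)=W$; $D\cap D^*$ is non-null.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $a$ be any regular dominant sequence with $R_a$ non-null. One exists by Lemma \ref{large} and Proposition \ref{rectangle}. Let $X$ and $X^*$ be the sets of points with non-null section in $R_a$, in the first and the second coordinate. By Lemma \ref{invariance},
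\[
SX\subset X=XP,\qquad S^{-1}X^*\subset X^*=X^*P^- .
\]

Let $Y\subset G$ be non-null with $SY\subset Y=YP$, let $Y^c$ be its complement, and let $w\in\mathcal N$. If $ga_n=\gamma h$ with $\gamma\in S$, then $gwP=\gamma hwP$. So $\m_{a_n}$ gives no mass to $Y^cw^{-1}\times Yw^{-1}$, and neither does $\m_a$. Both factors are $M$-invariant, so Lemma \ref{invariance}(1) gives
\begin{equation}\label{miss}
R_a\cap(Y^cw^{-1}P\times Yw^{-1}P^-)=\emptyset .
\end{equation}
Take $w=1$. As $YP^-=G$ by (F3), we get $X\subset Y$. So $D=X/P$ is the invariant control set, and in particular it does not depend on $a$. By Lemma \ref{invariance}(3) and (4), the same argument applies to $S^{-1}$ and $D^*=X^*w_0/P$.

(2) By (F2), the stabilizer of $X$ under right translation is a subgroup $P_\Theta$. By definition, $w\in W(S)$ means that $X^*\cap Xw^{-1}$ is non-null. This holds for $w\in W_\Theta$, by (F3).

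Conversely, let $w\in W(S)$. By (\ref{miss}) with $Y=X$, the complement of $X^cw^{-1}P$ is non-null. This complement is left $S$-invariant and right $P$-invariant, so it contains $X$. Hence $Xw\subset X$. Since $w$ has finite order modulo $M$, equality holds, and $w\in W_\Theta$.

(3) By (2), $W(S)=W$ if and only if $D=\B$, which means that $S$ is controllable. In that case $D\cap D^*=D^*$ is non-null. If $D\neq\B$, then $\B\smallsetminus D$ is non-null and $S^{-1}$-invariant, so it contains $D^*$. Now apply Theorem \ref{main}.
\end{proof}

Regularity cannot be omitted in (1). In $\SL_3(\mathbb Q_p)$, let $U$ be the first congruence subgroup and $x=\operatorname{diag}(p^{-2},p,p)$. The open semigroup generated by $UxU$ preserves each of the $p+1$ residue classes of flags whose point reduces to the first coordinate point. Its intersection with a lattice is large, by (\ref{hm}). The same example shows that the uniqueness statement in \cite{FM} needs a hyperbolic isometry that is regular. No result of \cite{FM} is used here.

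\subsection{Density and coverings}

Let $G$ have rank at least two and let $\Gamma$ be a lattice, with Haar measure normalized by $\vol(\Gamma\backslash G)=1$. For $E\subset\Gamma$, (\ref{hm}) shows that $\m^E_a=F_a^E\,dg\,dh$ with $F^E_a\leq1$.

\medskip
\begin{proof}[Proof of Theorem \ref{cover}]
Let $\Gamma_0$ be the intersection of those $S_i$ that are subgroups of finite index, with $\Gamma_0=\Gamma$ if there are none. Suppose that these subgroups do not cover $\Gamma$. Then they all miss some coset $E=\gamma\Gamma_0$, and the remaining $S_i$ cover $E$ up to a finite set.

Fix a regular dominant sequence $a$. By (\ref{hm}), $F^E_a$ is a positive constant, while finite sets have limit measure zero. So the sets $\{F_a^{S_i}>0\}$, for the remaining $S_i$, cover $G\times G$. Discard those that are null. By Lemma \ref{large} and Theorem \ref{weyl}, the others have control sets $D_i,D_i^*$ such that the products $D_i\times D_i^*$ cover $\B\times\B$ and each $D_i\cap D_i^*$ is null.

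Let $C$ be a non-null atom of the finite algebra generated by all the $D_i$ and $D_i^*$. Then $C\times C$ meets some $D_i\times D_i^*$ in a non-null set. Hence $C\subset D_i\cap D_i^*$, a contradiction.
\end{proof}

Choose $A$ so that its flat or apartment contains $o$. Let $K$ be the stabilizer of $o$, and $\nu$ the $K$-invariant probability measure on $\B$. We use two standard consequences of the formula for Haar measure in Cartan coordinates.
\begin{itemize}
\item The proportion of $B_T$ whose Cartan projection lies within a fixed distance of the walls tends to $0$. This is because the sum of the positive roots is regular.
\item For Archimedean $\K$, $\limsup_T\vol(B_{T+\varepsilon})/\vol(B_T)$ tends to $1$ as $\varepsilon\to0$.
\end{itemize}
The passage from mixing to counting below follows Eskin and McMullen \cite{EM}.

\begin{proposition}\label{count}
If a semigroup $S\subset\Gamma$ has $\overline d(S)>0$, then it is regularly large and $\overline d(S)\leq\nu(D)\nu(D^*)$.
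\end{proposition}

\begin{proof}
Let $\psi\geq0$ be continuous, $K$-bi-invariant, of integral $1$ and supported in $B_\varepsilon$. In the non-Archimedean case take $\varepsilon=0$. For $E\subset\Gamma$, the function $x\mapsto\m^E_x(\psi\otimes\psi)$ is bounded and $K$-bi-invariant, and
\[
\int_{B_T}\m^E_x(\psi\otimes\psi)\,dx=\sum_{\gamma\in E}\iint\psi(g)\psi(h)1_{B_T}(g^{-1}\gamma h)\,dg\,dh .
\]
The right side lies between $|E\cap B_{T-2\varepsilon}|$ and $|E\cap B_{T+2\varepsilon}|$. For $E=\Gamma$ this gives $|\Gamma\cap B_T|\sim\vol(B_T)$.

For $E=S$ it bounds $\overline d(S)$, up to a factor tending to $1$ with $\varepsilon$, by the upper limit of $\m_x(\psi\otimes\psi)$ as the Cartan projection of $x$ moves away from the walls. This upper limit is attained along a sequence $x_n=a_nm_n$, with $a$ regular dominant and $m_n\to m$ in $M$. So it equals
\[
\iint F_a(g,h)\,\psi(g)\,\psi(hm)\,dg\,dh .
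\]
It is positive, so $S$ is regularly large. By Theorem \ref{weyl}(1), the bound $F_a\leq1$ and the left $K$-invariance of $\psi$, it is at most $\nu(D)\nu(D^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
We may assume that $\overline d(S)>0$. Since $S$ is not a group, Theorem \ref{weyl} shows that $D\cap D^*$ is null. By Proposition \ref{count},
\[
\overline d(S)\leq\nu(D)(1-\nu(D))\leq1/4 .
\]

Now let $G=\SL_3(\K)$. After a conjugation in $\operatorname{GL}_3(\K)$, we may take $o$ to be the standard base point. Some simple reflection is not in $W(S)$, and by duality we may assume that it exchanges $e_1$ and $e_2$. Then for almost no $g$ do we have both
\[
(\langle ge_2\rangle,\langle ge_1,ge_2\rangle)\in D\qquad\text{and}\qquad(\langle ge_3\rangle,\langle ge_2,ge_3\rangle)\in D^* .
\]
Let $C$ be the set of points of the projective plane over which $D$ has non-null fibre, and $C^*$ the set of lines over which $D^*$ has non-null fibre. By Fubini's theorem, almost no incident pair belongs to $C\times C^*$. The $K$-invariant measures $c,c^*$ of these sets are at least $\nu(D),\nu(D^*)$.

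Let $\mathcal R$ be the operator that averages a function on points over each line, and $\lambda$ its $L^2$ norm on functions of mean zero. We apply the usual eigenvalue argument \cite{Ha}. From $\langle\mathcal R1_C,1_{C^*}\rangle=0$ we get
\[
\sqrt{cc^*}\leq\lambda\sqrt{(1-c)(1-c^*)}\leq\lambda\bigl(1-\sqrt{cc^*}\bigr),
\qquad\text{so}\qquad
\overline d(S)\leq\Bigl(\frac{\lambda}{1+\lambda}\Bigr)^2 .
\]
Over $\mathbb R$, the operator $\mathcal R$ is the Funk transform. Its eigenvalues are the values at $0$ of the even Legendre polynomials. So $\lambda=1/2$, which gives (1).

Let $\K$ be non-Archimedean, with maximal ideal $\mathfrak p$. The Markov operator $\mathcal R^*\mathcal R$ moves a point to one congruent to it modulo $\mathfrak p^j$ with probability $\tau_j=q^{1-j}/(q+1)$ for $j\geq1$. Put $\tau_0=1$. Given the exact level of congruence, the new point is uniformly distributed.

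Consider the functions that are constant on classes modulo $\mathfrak p^j$ and have mean zero on classes modulo $\mathfrak p^{j-1}$. Each class modulo $\mathfrak p^{j-1}$ splits into $b_j$ classes modulo $\mathfrak p^j$, where $b_1=q^2+q+1$ and $b_j=q^2$ for $j\geq2$. So $\mathcal R^*\mathcal R$ acts on these functions by the scalar
\[
\tau_j-\frac{\tau_{j-1}-\tau_j}{b_j-1}=\frac{q^{2-j}}{(q+1)^2}.
\]
Hence $\lambda=\sqrt q/(q+1)$, which gives the bound in (2).

Finally, let $q$ be a power of $4$. Denniston \cite{De} constructed a nonempty subset $\mathcal A$ of the projective plane over $\mathbb F_q$ that meets every line in $0$ or $\sqrt q$ points. Counting incidences shows that $\mathcal A$ has $\sqrt q\,(q-\sqrt q+1)$ points, and that the same number of lines miss it. In both cases the proportion is $\sqrt q/(q+\sqrt q+1)$.

Scale each element of $G$ to a primitive integral matrix and reduce it modulo $\mathfrak p$. Let $\Sigma$ be the set of elements whose reduction has rank one, with image in $\mathcal A$ and with kernel a line missing $\mathcal A$. Then $\Sigma$ is a semigroup, $1\notin\Sigma$, and $\Sigma$ is bi-invariant under the first congruence subgroup $U$. It occupies the proportion $q/(q+\sqrt q+1)^2$ of each double coset $KxK$ with regular Cartan projection. For $\psi=1_U/\vol(U)$ we have
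\[
|\Gamma\cap\Sigma\cap B_T|=\int_{\Sigma\cap B_T}\m_x^\Gamma(\psi\otimes\psi)\,dx\sim\vol(\Sigma\cap B_T).
\]
So the semigroup $\Gamma\cap\Sigma$, which is not a group, has density $q/(q+\sqrt q+1)^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bo} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
\bibitem{BT} A. Borel and J. Tits, Homomorphismes ``abstraits'' de groupes alg\'ebriques simples, \emph{Ann. of Math.} 97 (1973).
\bibitem{De} R. H. F. Denniston, Some maximal arcs in finite projective planes, \emph{J. Combin. Theory} 6 (1969).
\bibitem{DH} B. Deroin and S. Hurtado, Non left-orderability of lattices in higher rank semi-simple Lie groups, arXiv:2008.10687.
\bibitem{Do} C. Donoven, Groups that are the union of two semigroups have left-orderable quotients, arXiv:2002.04781.
\bibitem{EM} A. Eskin and C. McMullen, Mixing, counting, and equidistribution in Lie groups, \emph{Duke Math. J.} 71 (1993).
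\bibitem{FM} M. Firer and D. Miranda, Semigroups over local fields, arXiv:math/0703250.
\bibitem{Ha} W. H. Haemers, Interlacing eigenvalues and graphs, \emph{Linear Algebra Appl.} 226--228 (1995).
\bibitem{HM} R. Howe and C. C. Moore, Asymptotic properties of unitary representations, \emph{J. Funct. Anal.} 32 (1979).
\bibitem{JJ} N. Jain and B. Jamison, Contributions to Doeblin's theory of Markov processes, \emph{Z. Wahrsch. Verw. Gebiete} 8 (1967).
\bibitem{La} V. Lafforgue, Un renforcement de la propri\'et\'e (T), \emph{Duke Math. J.} 143 (2008).
\bibitem{Le} E. Leuzinger, Kazhdan's property (T), $L^2$-spectrum and isoperimetric inequalities for locally symmetric spaces, \emph{Comment. Math. Helv.} 78 (2003).
\bibitem{Ma} G. A. Margulis, \emph{Discrete Subgroups of Semisimple Lie Groups}, Springer, 1991.
\bibitem{Mu} F. Murat, Compacit\'e par compensation, \emph{Ann. Scuola Norm. Sup. Pisa} 5 (1978).
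\bibitem{Ne} B. H. Neumann, Groups covered by permutable subsets, \emph{J. London Math. Soc.} 29 (1954).
\bibitem{RS} F. Ricci and E. M. Stein, Harmonic analysis on nilpotent groups and singular integrals II, \emph{J. Funct. Anal.} 78 (1988).
\bibitem{SM} L. A. B. San Martin, Invariant control sets on flag manifolds, \emph{Math. Control Signals Systems} 6 (1993).
\bibitem{ST} L. A. B. San Martin and P. A. Tonelli, Semigroup actions on homogeneous spaces, \emph{Semigroup Forum} 50 (1995).
\bibitem{Sk} A. Skenderi, Asymptotically large free semigroups in Zariski dense discrete subgroups of Lie groups, arXiv:2510.10863.
\bibitem{WM} D. Witte Morris, Non-left-orderability of lattices in higher-rank semisimple Lie groups (after Deroin and Hurtado), arXiv:2407.09742.
\end{thebibliography}

\end{document}
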